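# AUTOMATIC STRICT COMPLEMENTARITY FOR THE $P_*(\kappa)$-MATRIX LCP

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) consists in finding $z=(x,s)\in\mathbb R^{2n}$ with

$$s=Mx+q,\qquad x^Ts=0,\qquad (x,s)\ge0. \tag{1.1}$$

A solution is *strictly complementary* if $x+s>0$. Following Kojima et al. [14], we write $M\in P_*(\kappa)$, where $\kappa\ge0$, if

$$u^TMu\ge-4\kappa\sum_{i=1}^n\max\{u_i[Mu]_i,0\},\qquad\forall u\in\mathbb R^n, \tag{1.2}$$

and we let $P_*$ be the union of these classes. The principal minors of a $P_*$-matrix are nonnegative. Moreover, $M\in P_*$ if and only if $M$ is *sufficient* [10], [22], that is, both $M$ and $M^T$ have the property

$$u_i[Mu]_i\le0\ \ \forall i\quad\Longrightarrow\quad u_i[Mu]_i=0\ \ \forall i. \tag{1.3}$$

For such matrices (1.1) is solvable as soon as it is feasible [5].

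*AMS Subject Classification:* 90C33, 90C51, 15A15.

Ji and Potra [12] gave an infeasible-interior-point algorithm for the $P_*(\kappa)$-matrix LCP. From a large enough starting point it reduces the error from $\varepsilon_0$ to $\varepsilon$ in $O((1+\kappa)^2n\ln(\varepsilon_0/\varepsilon))$ iterations, and it converges quadratically if a strictly complementary solution exists. They justify this hypothesis by a result of Monteiro and Wright [18], according to which methods of this type are not superlinear without it. (Higher order methods can do without it [21].)

For linear programs, and more generally for skew-symmetric $M$, the hypothesis is automatic by the theorem of Goldman and Tucker [9]. Since [12] passes from monotone problems to the class $P_*$, it is natural to ask: *for which $P_*$-matrices is the hypothesis automatic, and are the corresponding problems only linear programs in disguise?* We have not found this question in the literature. We denote by $GT$ the class of all $M\in P_*$ such that (1.1) has a strictly complementary solution for every $q$ for which it is solvable.

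In linear programming, quadratic convergence also has a global form. Monteiro and Tsuchiya [17] proved that the feasible Mizuno-Todd-Ye algorithm needs

$$O\big(n^{3.5}\ln(\bar\chi^*+n)+n^2\ln\ln(\varepsilon_0/\varepsilon)\big) \tag{1.4}$$

iterations, where $\bar\chi^*$ is a condition number of the constraint matrix. The power $n^{2.5}$ has been reached for linear programming by algorithms that take special layered or subspace steps [6], [1]. For general $P_*(\kappa)$-matrices, the recent bounds of [7], [16] and [25] remain linear in the number of digits required or in the total length of the data.

In the present paper we determine the class $GT$. We show that a $P_*$-matrix belongs to it if and only if

$$\det(I+M)=\det(I-M).$$

We then prove that its members are assembled, by direct sums and a rank-one gluing, from two kinds of blocks. The first kind consists of the row scalings of skew-symmetric matrices. The second consists of the matrices

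$$\begin{pmatrix}0&-B^T\\A&0\end{pmatrix} \tag{1.5}$$

in which each minor of $A$ has the same sign as the corresponding minor of $B$. Linear programming is the case $A=B$, and the other cases go well beyond it. Already for $n=4$ the parameter $\kappa$ can remain arbitrarily large under all diagonal scalings. Furthermore, simple stochastic games reduce in polynomial time to problems with such matrices. The known reductions of games [8], [13] lead to $P$-matrix problems, and no $P$-matrix is in $GT$.

Finally, we show that $GT$ is exactly the subclass of $P_*$ on which the algorithm of [12] obeys a bound like (1.4). If $M\in GT$, the problem is solvable and the starting point is large enough, then

$$O\big((1+\kappa)^2n^3\ln(n(1+\kappa)\chi^*)+n^2\ln\ln(3\varepsilon_0/\varepsilon)\big)$$

iterations suffice, where $\chi^*$ depends on $M$ alone. From a feasible centered starting point the factor $(1+\kappa)^2n^3$ becomes $(1+\kappa)n^{2.5}$. For linear programs this lowers the first term of (1.4) by a factor $n$. For every other $P_*$-matrix there is a $q$ on which the algorithm converges only linearly.

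The structure theorem rests on a theorem of Loewy [15] on matrices with equal principal minors. The last section uses the idea of separated scales of Vavasis and Ye [23] and the circuit imbalances of Dadush et al. [6].

We write $e$ for the vector of ones, $X=\mathrm{Diag}(x)$, and $\|\cdot\|$ for the $l_2$-norm. The solution set of (1.1) is $\mathscr F^*$. We put

$$\mathscr L=\{(u,v)\in\mathbb R^{2n}:v=Mu\},\qquad p(u,v)=Uv.$$

The indices $i$ and $n+i$ are *partners*, and $j'$ is the partner of $j\in\{1,\dots,2n\}$. Signs take the values $-1,0,1$, and an empty determinant equals $1$.

## 2. THE PREDICTOR-CORRECTOR ALGORITHM AND STRICT COMPLEMENTARITY

Let $M\in P_*(\kappa)$, $n\ge2$ and $\mathscr F^*\ne\emptyset$. By *the algorithm* we mean Algorithm 2.3 of [12]. We recall what we need from Sections 2 and 3 of that paper.

The algorithm uses constants $0<\alpha<\beta<1/2$ with $\beta-\alpha=\Omega(1/(1+\kappa))$. It starts from any $z^0>0$ with $\|X^0s^0-\mu_0e\|\le\alpha\mu_0$, where $\mu_0=(x^0)^Ts^0/n$. With $r^0=s^0-Mx^0-q$ and $\psi_0=1$, its iterates satisfy

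$$s^k-Mx^k-q=\psi_kr^0,\qquad \mu_k:=(x^k)^Ts^k/n=\psi_k\mu_0,\qquad\|X^ks^k-\mu_ke\|\le\alpha\mu_k. \tag{2.1}$$

The predictor direction $(u,v)$ at $z^k$ solves

$$S^ku+X^kv=-X^ks^k,\qquad Mu-v=\psi_kr^0. \tag{2.2}$$

The step length $\bar\theta_k$ is the largest number in $[0,1]$ such that the points $z(\theta)=z^k+\theta(u,v)$, $0\le\theta\le\bar\theta_k$, satisfy $\|X(\theta)s(\theta)-(1-\theta)\mu_ke\|\le\beta(1-\theta)\mu_k$. At most two correctors then restore (2.1), with $\psi_{k+1}=(1-\bar\theta_k)\psi_k$. Since $X(\theta)s(\theta)=(1-\theta)X^ks^k+\theta^2Uv$, we have

$$\frac{\psi_{k+1}}{\psi_k}\le\frac{\|Uv\|}{(\beta-\alpha)\mu_k}. \tag{2.3}$$

The algorithm stops when $\psi_k\varepsilon_0\le\varepsilon$, where $\varepsilon_0=\max\{n\mu_0,\|r^0\|\}$.

The step lengths have a positive lower bound $\theta^*$. One has $1/\theta^*=O((1+\kappa)\sqrt n)$ if $r^0=0$. One has $1/\theta^*=O((1+\kappa)^2n)$ if, for some $z^*\in\mathscr F^*$,

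$$x^0=\rho_pe,\quad s^0=\rho_de,\quad\rho_p\ge\|x^*\|_1/n,\quad\rho_d\ge\max\{\rho_p\|Me\|_\infty,\|q\|_\infty,\|s^*\|_1/n\}. \tag{2.4}$$

We call $z>0$ *admissible at level* $\psi\in(0,1]$ if, with $\mu=\psi\mu_0$,

$$s-Mx-q=\psi r^0,\qquad \tfrac12\mu e\le Xs\le\tfrac32\mu e.$$

The predictor segments contain admissible points at all levels.

If $z,\bar z\ge0$ and $z-\bar z\in\mathscr L$, then (1.2) and the inequalities $(x_i-\bar x_i)(s_i-\bar s_i)\le x_is_i+\bar x_i\bar s_i$ give

$$x^T\bar s+\bar x^Ts\le(1+4\kappa)(x^Ts+\bar x^T\bar s). \tag{2.5}$$

In particular, if $z_j>0$ for one solution, then $z_{j'}=0$ for all solutions, and $\mathscr F^*$ is convex. Hence a strictly complementary solution fails to exist exactly when some index $i$ is *degenerate*, meaning that $x_i=s_i=0$ throughout $\mathscr F^*$.

Our first lemma is a variant of [12, Lemma 3.1].

**LEMMA 2.1.** *Let $z^*\in\mathscr F^*$ and*

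$$\zeta=\frac{(x^0)^Ts^*+(s^0)^Tx^*}{n\mu_0},\qquad C=(1+4\kappa)(5+2\zeta)n.$$

*If $z$ is admissible at level $\psi$, then $\xi=z-\psi z^0-(1-\psi)z^*$ belongs to $\mathscr L$, and*

$$\psi z^0+(1-\psi)z^*\le Cz,\qquad|\xi|\le Cz, \tag{2.6a}$$

$$\frac13\,\frac{\psi z^0_j}{z_j}\le\frac{z_{j'}}{z^0_{j'}}\le3\,\frac{\psi z_j^0}{z_j}\le3C,\qquad j=1,\dots,2n. \tag{2.6b}$$

*Proof.* The point $\bar z=\psi z^0+(1-\psi)z^*$ has residual $\psi r^0$, and $\bar x^T\bar s\le(1+\zeta)n\mu$. By (2.5), $\bar z_jz_{j'}\le C\mu/2\le Cz_jz_{j'}$, which gives (2.6a). For (2.6b), note that $z_jz_{j'}/(\psi z_j^0z_{j'}^0)\in[1/3,3]$. □

**LEMMA 2.2.** *There is a constant $\gamma_0$, depending on the problem and on $z^0$, such that $\mathrm{dist}(z,\mathscr F^*)\le\gamma_0\sqrt\psi$ whenever $z$ is admissible at level $\psi$.*

*Proof.* Let $\mathscr S$ contain, from each pair of partners, an index at which $z$ is smaller. Then $z$ violates the system

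$$\hat s=M\hat x+q,\qquad\hat z\ge0,\qquad\hat z_{\mathscr S}=0$$

by $O(\sqrt\psi)$. There are finitely many such systems, and their solutions lie in $\mathscr F^*$. If the system is consistent, we apply Hoffman's error bound [11]. If it is not, then $\psi$ is bounded away from zero, because the admissible points form a bounded set by (2.6b). In that case the assertion follows from the same boundedness. □

**LEMMA 2.3.** *Suppose that $\xi\in\mathscr L$, $0\ne p(\xi)\ge0$, and that the support $\mathscr J$ of $p(\xi)$ is minimal among such vectors. Let $\xi'\in\mathscr L$ satisfy $p(\xi+\lambda\xi')=p(\xi)+\lambda w$ for all real $\lambda$, where $w$ vanishes outside $\mathscr J$. Then $w=0$.*

*Proof.* Otherwise take $\lambda$ of least absolute value such that $p(\xi)+\lambda w$ has a zero component in $\mathscr J$. This vector is nonnegative, so it is zero by minimality. Then $p(\xi+2\lambda\xi')=-p(\xi)$, contrary to (1.3). □

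**THEOREM 2.4.** *For $M\in P_*$ the following statements are equivalent:*

(i) *$M\in GT$;*

(ii) *there is no $\xi\in\mathscr L$ with $0\ne p(\xi)\ge0$;*

(iii) *all principal minors of $M$ of odd order vanish;*

(iv) *$\det(I+M)=\det(I-M)$;*

(v) *$-M\in P_*$.*

*Proof.* For $n=1$ each statement says that $M=0$. Let $n\ge2$.

(i) ⇒ (ii). If (ii) fails, take $\xi=(u,v)$ and $\mathscr J$ as in Lemma 2.3. Put $(x_i^*,s_i^*)=(0,0)$ for $i\in\mathscr J$. For $i\notin\mathscr J$ put $(x_i^*,s_i^*)=(1,0)$ if $v_i=0$, and $(x_i^*,s_i^*)=(0,1)$ otherwise, in which case $u_i=0$. Then $z^*$ solves (1.1) for $q=s^*-Mx^*$.

Let $\hat z$ be any solution, and $\xi'=\hat z-z^*$. By the remark following (2.5), $p(\xi+\lambda\xi')$ vanishes outside $\mathscr J$. On $\mathscr J$ its components are $u_iv_i+\lambda(u_i\hat s_i+v_i\hat x_i)$. Lemma 2.3 gives $u_i\hat s_i+v_i\hat x_i=0$, and hence $\hat x_i=\hat s_i=0$, for $i\in\mathscr J$. Thus (i) fails.

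(ii) ⇒ (i). Suppose that a solvable problem has a degenerate index. Take admissible points $z$ at levels $\psi\to0$, and let $\hat z$ be the solution nearest to $z$. By Lemma 2.2, $(z-\hat z)/\sqrt\psi$ has a limit point $\xi$, and $\xi\in\mathscr L$. If $i$ is degenerate, then $[p(\xi)]_i\ge\mu_0/2$. If it is not, some solution has $z_j^*>0$ for $j=i$ or $j=n+i$. Then $z_{j'}=O(\psi)$ by (2.6a), and $\hat z_{j'}=0$, so that $\xi_{j'}=0$. Thus (ii) fails.

(ii) ⇒ (iii). A principal submatrix of odd order with positive determinant has a positive eigenvalue. Its eigenvector, extended by zeros, violates (ii).

(iii) ⇒ (ii). Suppose that (ii) fails. Fix a minimal $\mathscr J$ as in Lemma 2.3, and choose a corresponding $\xi=(u,v)$ for which the support $\mathscr S$ of $u$ is minimal. Then $v$ vanishes on $\mathscr K=\mathscr S\setminus\mathscr J$.

If $M_{\mathscr K\mathscr K}$ were singular, there would be $y\ne0$, supported in $\mathscr K$, with $[My]_{\mathscr K}=0$. Lemma 2.3 applies to $\xi'=(y,My)$ and shows that $p(\xi+\lambda\xi')=p(\xi)$ for all $\lambda$. A suitable $\lambda$ would then reduce $\mathscr S$. Hence $\det M_{\mathscr K\mathscr K}>0$.

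Let $d_i=v_i/u_i\ge0$ for $i\in\mathscr S$. Since $(D-M_{\mathscr S\mathscr S})u_{\mathscr S}=0$,

$$0=\det(D-M_{\mathscr S\mathscr S})=\sum_{\mathscr I\subset\mathscr S}(-1)^{|\mathscr I|}\det M_{\mathscr I\mathscr I}\prod_{i\in\mathscr S\setminus\mathscr I}d_i.$$

Under (iii) all terms are nonnegative, and the term with $\mathscr I=\mathscr K$ is not zero. This is a contradiction.

(iii) ⇔ (iv). The difference of the two determinants is twice the sum of the principal minors of odd order, and these are nonnegative.

Finally, (ii) is property (1.3) for $-M$, so (v) implies (ii). Conversely, (iii) passes to the $P_*$-matrix $M^T$, and so it yields (1.3) for both $-M$ and $-M^T$. □

A positive semi-definite matrix with zero diagonal is skew-symmetric, so $GT$ contains no monotone matrices other than those of Goldman and Tucker. Outside $GT$ the phenomenon found in [18] always occurs.

**COROLLARY 2.5.** *If $M\in P_*(\kappa)\setminus GT$, then there is a $q$ for which (1.1) is solvable and $\inf_k\psi_{k+1}/\psi_k>0$ for every starting point. The algorithm then takes $\Omega(\ln(1/\varepsilon))$ iterations as $\varepsilon\to0$.*

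*Proof.* Choose $q$ with a degenerate index $i$. By Lemma 2.2, both $x_i$ and $s_i$ are $O(\sqrt\psi)$ at admissible points. Hence $\sqrt\psi/\gamma_1\le x_i\le\gamma_1\sqrt\psi$ for some $\gamma_1\ge1$.

Put $\tau=1/(9\gamma_1^4)$ and suppose that $\psi_{k+1}\le\tau^2\psi_k$. The point of the predictor segment at level $\tau\psi_k$ is a convex combination of its ends, with weight at most $\tau$ on $z^k$. At this point $x_i\le2\gamma_1\tau\sqrt{\psi_k}$, whereas the lower bound is $3\gamma_1\tau\sqrt{\psi_k}$. Thus $\psi_{k+1}>\tau^2\psi_k$ for all $k$. □

## 3. THE STRUCTURE OF THE CLASS $GT$

Call $M$ *balanced* if, for every $u$, the vector $p(u,Mu)$ is zero or has components of both signs. By Theorem 2.4, a real square matrix $M$ is in $GT$ if and only if $M$ and $M^T$ are balanced.

Hence $GT$ is closed under simultaneous permutations of rows and columns, direct sums, and passage to principal submatrices. It is also closed under multiplication of row $i$ and column $i$ by two nonzero numbers of the same sign. Testing on unit vectors and on sums of two of them gives

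$$\operatorname{sgn}M_{ij}=-\operatorname{sgn}M_{ji}\quad\text{for all }i,j,\qquad M\in GT. \tag{3.1}$$

For matrices $\hat A,\hat B$ of the same size and of full column rank, write $\hat A\sim\hat B$ if their column spaces have the same set of sign vectors. This holds if and only if their corresponding maximal minors have the same signs, up to one common factor $\pm1$ (see [3, Section 3.5]). In other words, the two matrices realize the same oriented matroid. This condition also appears in the generalized Birch theorem of Müller and Regensburger [19].

**LEMMA 3.1.** *For the matrix $M$ in* (1.5) *the following are equivalent:* (a) *$M\in P_*$;* (b) *$M\in GT$;* (c) *each minor of $A$ has the same sign as the corresponding minor of $B$, that is, $\binom IA\sim\binom IB$.*

*Proof.* For $u=(a,b)$, the vector $p(u,Mu)$ is the componentwise product of $(a,Aa)$ and $(-B^Tb,b)$. Under (c) the first factor has the signs of some $(\tilde a,B\tilde a)$, which is orthogonal to the second factor. So $M$ is balanced. Exchanging $A$ and $B$ turns $M$ into $-M^T$, and (b) follows. Clearly (b) implies (a).

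Assume (a), and let $A_0,B_0$ be corresponding square submatrices. They form a principal submatrix of $M$, which satisfies (1.3) and has determinant $\det A_0\det B_0\ge0$. If only $A_0$ is singular, take $a\neq0$ with $A_0a=0$ and solve $B_0^Tb=a$. If only $B_0$ is singular, take $b\ne0$ with $B_0^Tb=0$ and solve $A_0a=-b$. In both cases $(a,b)$ violates (1.3). This proves (c). □

Our gluing operation is a matrix form of the 2-sum of matroids. The *join* of $N_1$ and $N_2$ is the matrix $M$ given by

$$N_i=\begin{pmatrix}M_i&a_i\\-b_i^T&0\end{pmatrix}\quad(i=1,2),\qquad M=\begin{pmatrix}M_1&a_1b_2^T\\-a_2b_1^T&M_2\end{pmatrix}, \tag{3.2}$$

where $a_i,b_i$ are vectors.

**LEMMA 3.2.** *A join of two matrices in $GT$ is in $GT$. Conversely, if $M\in GT$ is partitioned with square diagonal blocks and both off-diagonal blocks have rank one, then $M$ has the form* (3.2) *with $N_1,N_2\in GT$.*

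*Proof.* Let $u=(u^1,u^2)$ and $\tau_i=b_i^Tu^i$. Apply $N_1$ to $(u^1,\tau_2)$ and $N_2$ to $(u^2,-\tau_1)$. The resulting products are the components of $p(u,Mu)$, together with $-\tau_1\tau_2$ for $N_1$ and $\tau_1\tau_2$ for $N_2$.

Let $N_1,N_2\in GT$. If $p(u,Mu)\ge0$, then both extra products are nonpositive, hence zero, and therefore $p(u,Mu)=0$. The case $p(u,Mu)\le0$ is symmetric. So $M$ is balanced. The same holds for $-M^T$, which is the join of $-N_1^T$ and $-N_2^T$.

Conversely, factor the off-diagonal blocks as in (3.2), and take a nonzero entry $[a_1]_i[b_2]_j$. By (3.1), $[a_1]_i[b_1]_i[a_2]_j[b_2]_j>0$. After changing the signs of $a_1$ and $b_2$ if necessary, both $[a_1]_i[b_1]_i$ and $[a_2]_j[b_2]_j$ are positive. Each of $N_1,N_2$ then arises from a principal submatrix of $M$ by multiplying its last row and column by numbers of the same sign. □

We shall use the following theorem of Loewy [15]. *Let $M$ be irreducible of order $n\ge4$. Suppose that for every partition of the indices into two sets of at least two elements, one of the two off-diagonal blocks has rank at least two. If $N$ has the same principal minors as $M$, then $N$ or $N^T$ equals $DMD^{-1}$ for a nonsingular diagonal matrix $D$.*

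**THEOREM 3.3.** *A real square matrix belongs to $GT$ if and only if it can be obtained, by simultaneous permutations, direct sums and joins, from matrices of the following two kinds:*

(I) *matrices $M$ such that $DM$ is skew-symmetric for some positive diagonal $D$;*

(II) *matrices* (1.5) *in which corresponding minors of $A$ and $B$ have the same sign.*

*Proof.* Matrices of kind (I) are in $GT$ by the scaling property noted above. Sufficiency therefore follows from Lemmas 3.1 and 3.2.

For necessity we use induction on $n$. By (3.1) the nonzero entries of $M\in GT$ define an undirected graph without loops. If it is disconnected, $M$ is a direct sum of smaller matrices in $GT$. So let it be connected, which means that $M$ is irreducible.

If $n\le2$, then $M$ is of kind (I) by (3.1). If $n=3$, number the indices so that $M_{12}M_{23}\ne0$, and scale the rows by positive numbers so that $M_{21}=-M_{12}$ and $M_{32}=-M_{23}$. Then $0=\det M=M_{12}M_{23}(M_{31}+M_{13})$, so $M$ is again of kind (I).

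Let $n\ge4$. If Loewy's rank condition fails for some partition, Lemma 3.2 expresses $M$ as a join of two matrices in $GT$ of order less than $n$. Otherwise we apply his theorem to $N=-M$, which has the same principal minors as $M$ by Theorem 2.4(iii). There are two cases.

If $-M^T=DMD^{-1}$, then $DM$ is skew-symmetric. By (3.1), $d_i/d_j>0$ on every edge, so $D$ can be taken positive and $M$ is of kind (I).

If $-M=DMD^{-1}$, then $d_i=-d_j$ on every edge. The graph is bipartite, so $M$ has the form (1.5) after a permutation. It is of kind (II) by Lemma 3.1. □

Diagonal scaling can reduce $\kappa$ greatly [7]. It cannot bring all of $GT$ close to the monotone case.

**COROLLARY 3.4.** *For every $\tau\ge1$ there is $M\in GT$ of order four such that $D_1MD_2\in P_*(\kappa)$, with $D_1,D_2$ positive diagonal, implies $1+4\kappa\ge\tau$.*

*Proof.* In (1.5) take

$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad B=\begin{pmatrix}1&1\\1&2\tau^4\end{pmatrix}.$$

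All minors are positive, so $M\in GT$. Let $\tilde A,\tilde B$ be the blocks after scaling. Applying (1.2) to the principal submatrices of order two shows that $\tilde A_{ij}$ and $\tilde B_{ij}$ differ by a factor of at most $1+4\kappa$. The ratio $\tilde A_{11}\tilde A_{22}/(\tilde A_{12}\tilde A_{21})$ is still $2$, and the same ratio for $\tilde B$ is $2\tau^4$. Hence $\tau^4\le(1+4\kappa)^4$. □

## 4. STOCHASTIC GAMES

Let $\hat A\sim\hat B$, and consider the system

$$w=\hat A\hat y-b\ge0,\qquad\hat B^Tf=c,\qquad f\ge0,\qquad f^Tw=0. \tag{4.1}$$

Choose a basis $\mathscr I$ of the rows of $\hat A$, which is also a basis for $\hat B$, and let $\mathscr K$ be its complement. Eliminating $\hat y$ turns (4.1) into an LCP in $x=(w_{\mathscr I},f_{\mathscr K})$ and $s=(f_{\mathscr I},w_{\mathscr K})$. Its matrix is (1.5) with $A=\hat A_{\mathscr K}\hat A_{\mathscr I}^{-1}$ and $B=\hat B_{\mathscr K}\hat B_{\mathscr I}^{-1}$, so it is of kind (II). In particular, (4.1) is solvable whenever its linear constraints are consistent.

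A *game* consists of a directed graph on $m$ vertices with two arcs leaving each vertex, rational rewards $\omega_a$ on the arcs, a rational discount $\gamma\in(0,1)$, and labels $\sigma_i\in\{1,-1,0\}$ on the vertices. Loops and parallel arcs are allowed. For $y\in\mathbb R^m$, consider the two numbers $\omega_a+\gamma y_j$, where $a=(i,j)$ leaves $i$. Let $[\Phi(y)]_i$ be their maximum if $\sigma_i=1$, their minimum if $\sigma_i=-1$, and their mean if $\sigma_i=0$.

The map $\Phi$ is a $\gamma$-contraction in $\|\cdot\|_\infty$, and its fixed point $y^*$ is the *value*. Simple stochastic games and mean payoff games reduce in polynomial time to the computation of such values [4], [24]. After scaling we may assume that $|\omega_a|\le(1-\gamma)/8$.

Fix an integer $\nu$ with $2^\nu\ge24/(1-\gamma)$. For $a=(i,j)$ put $t_a=y_i-\gamma y_j-\omega_a$. If $\sigma_i=0$, introduce variables $g_{a1},\dots,g_{a\nu}$, and put $t_{a0}=t_a$ and $t_{al}=g_{al}-2^{-l}$ for $l\ge1$. We impose the constraints

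$$\sigma_it_a\ge0\qquad\text{if }\sigma_i\ne0, \tag{4.2a}$$

$$g_{al}-t_{a,l-1}\ge0,\qquad g_{al}+t_{a,l-1}\ge0,\qquad l=1,\dots,\nu,\qquad\text{if }\sigma_i=0. \tag{4.2b}$$

The repeated folding in (4.2b) is adapted from Ben-Tal and Nemirovski [2].

Write (4.2) as $\hat A(\gamma)\hat y\ge b$ with $\hat y=(y,g)$. Define $c$ by $c^T\hat y=\sigma^Ty+\sum_{a,l}2^{-l}g_{al}$. We use the true discount in the primal constraints and a very small one in the dual constraints:

$$\hat A=\hat A(\gamma),\qquad\hat B=\hat A(\tilde\gamma),\qquad\tilde\gamma=2^{-\nu}/(4m). \tag{4.3}$$

**LEMMA 4.1.** *We have $\hat A(\gamma)\sim\hat A(\tilde\gamma)$ for all $\gamma,\tilde\gamma\in(0,1)$.*

*Proof.* Let $T(\gamma)$ be the matrix with $[T(\gamma)y]_a=y_i-\gamma y_j$. Choosing one arc out of each vertex gives a strictly diagonally dominant square submatrix. Hence $T(\gamma)$, and with it $\hat A(\gamma)$, has full column rank.

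A maximal minor of $T(\gamma)$ corresponds to a set of $m$ arcs. It vanishes if some vertex is isolated. Expansion along a vertex of degree one, loops being counted twice, removes that vertex and its arc and gives a factor $\pm1$ or $\pm\gamma$. When all remaining degrees are at least two, they all equal two, and the remaining undirected graph is a union of disjoint cycles. Each cycle contributes a factor $\pm\gamma^k\pm\gamma^l$, whose sign is constant on $(0,1)$. Thus $T(\gamma)\sim T(\tilde\gamma)$.

Given $(y,g)$, we can therefore find $\tilde y$ and numbers $\lambda_a>0$ with $[T(\tilde\gamma)\tilde y]_a=\lambda_a[T(\gamma)y]_a$. Put $\tilde g_{al}=\lambda_ag_{al}$. Then $\hat A(\tilde\gamma)(\tilde y,\tilde g)$ arises from $\hat A(\gamma)(y,g)$ by multiplying the components that belong to $a$ by $\lambda_a$. The roles of $\gamma$ and $\tilde\gamma$ can be exchanged. □

Denote the multiplier of (4.2a) by $f_a$, and those of (4.2b) by $f_{al}^+$ and $f_{al}^-$, in that order. Put $h_a=-\sigma_if_a$ in the first case and $h_a=f_{a1}^+-f_{a1}^-$ in the second. Put also $h_{a,l-1}=f_{al}^+-f_{al}^-$ and $h_{a\nu}=0$. The equations $\hat B^Tf=c$ read

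$$\sigma_i+\sum_{a\text{ leaving }i}h_a=\tilde\gamma\sum_{a\text{ entering }i}h_a, \tag{4.4a}$$

$$f_{al}^++f_{al}^-=2^{-l}+h_{al},\qquad l=1,\dots,\nu. \tag{4.4b}$$

Let $\pi_l$ be the projection of $\mathbb R$ onto $[-2^{-l},2^{-l}]$.

**LEMMA 4.2.** *At a solution of* (4.1), *every arc $a$ leaving a vertex with $\sigma_i=0$ satisfies $|h_a|\le1$ and $|h_a-\pi_0(t_a)|\le2^{-\nu}$.*

*Proof.* We omit $a$ and prove, for $l=\nu,\dots,0$, that

$$|h_l|\le2^{-l}-2^{-\nu},\qquad|h_l-\pi_l(t_l)|\le2^{-\nu}.$$

This is clear for $l=\nu$. Assume it for some $l\ge1$, and let $\varphi=f_l^++f_l^-$. By (4.4b), $0<\varphi\le2^{1-l}-2^{-\nu}$. Complementarity gives $g_l=|t_{l-1}|$, so that $2^{-l}+\pi_l(t_l)=|\pi_{l-1}(t_{l-1})|$. Hence $\varphi$ is within $2^{-\nu}$ of this number. Now $|h_{l-1}|\le\varphi$, and if $t_{l-1}\ne0$, complementarity gives $h_{l-1}=\varphi\operatorname{sgn}t_{l-1}$. Both inequalities follow for $l-1$. □

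**THEOREM 4.3.** *The system* (4.1) *with data* (4.2)–(4.3) *is solvable, and each of its solutions satisfies $\|y-y^*\|_\infty\le2^{1-\nu}/(1-\gamma)$. Consequently, the computation of the value of a game reduces in polynomial time to one solvable LCP with a matrix of kind* (II).

*Proof.* By Lemma 4.1, solvability follows once the linear constraints are shown to be consistent. The constraints (4.2) hold for $y=y^*$ and suitable $g$.

For the dual constraints, choose one arc out of each vertex and put $h_a=0$ on all other arcs. Then (4.4a) is a fixed point equation for a $\tilde\gamma$-contraction in $\|\cdot\|_1$. Its solution has $\|h\|_1\le2m$, so $|h_a+\sigma_i|\le1/2$ on the chosen arcs. Nonnegative multipliers satisfying (4.4) are given by

$$f_a=-\sigma_ih_a,\qquad f_{a1}^\pm=\tfrac14\pm\tfrac12h_a,\qquad f_{al}^\pm=2^{-l-1}\quad(l\ge2).$$

Now take any solution. At a vertex with $\sigma_i\ne0$ the two outgoing numbers $h_a$ do not have opposite signs. Hence (4.4a) and Lemma 4.2 give $\|h\|_1\le2m+\tilde\gamma\|h\|_1$, so $\|h\|_1\le4m$. The right-hand side of (4.4a) is therefore at most $2^{-\nu}$ in absolute value.

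If $\sigma_i\ne0$, it follows that an outgoing arc has $f_a>0$, and hence $t_a=0$. Together with (4.2a), this gives $y_i=[\Phi(y)]_i$. If $\sigma_i=0$ and $a,\bar a$ are the outgoing arcs, then

$$|\pi_0(t_a)+\pi_0(t_{\bar a})|\le3\cdot2^{-\nu}\le(1-\gamma)/8. \tag{4.5}$$

So either $t_a$ and $t_{\bar a}$ have opposite signs, or both are at most $(1-\gamma)/8$ in absolute value.

At every vertex we obtain $|y_i|\le(1-\gamma)/4+\gamma\|y\|_\infty$. Thus $\|y\|_\infty\le1/4$ and $|t_a|<1$ for all arcs, so the projections in (4.5) can be dropped. This gives $\|y-\Phi(y)\|_\infty\le2^{1-\nu}$, and the estimate follows by contraction.

The vector $y^*$ solves a nonsingular rational linear system of polynomial length. Hence, for $\nu$ polynomial in the length of the game, it can be recovered from $y$ by continued fractions. □

We claim no polynomial bound on $\kappa$ for these matrices, so the next section does not give a polynomial algorithm for games.

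## 5. GLOBAL QUADRATIC CONVERGENCE

In this section $M\in GT\cap P_*(\kappa)$, $n\ge2$ and $\mathscr F^*\ne\emptyset$. We fix $z^*\in\mathscr F^*$ and keep the notation of Lemma 2.1.

A nonzero vector of $\mathscr L$ is *elementary* if its support is minimal. Every $\xi\in\mathscr L$ is a sum of at most $2n$ elementary vectors $g$ that *conform* to it, in the sense that $g_j\ne0$ implies $g_j\xi_j>0$ [20]. Each term then satisfies $|g|\le|\xi|$. As in [6], put

$$\chi=\chi(M)=\max\{|g_j/g_l|:g\text{ elementary},\ g_l\ne0\},\qquad\chi^*=\inf_D\chi(DMD),$$

where $D$ ranges over the positive diagonal matrices. If $M$ is integral, Cramer's rule bounds $\chi$ by the largest absolute value of a minor of $M$, the empty minor included.

The positive components of $z^*$ and the components of $z^0$ will be called *critical values*. There are at most $3n$ of them. For $a,b>0$ let $\varrho(a,b)=\max\{a/b,b/a\}$, and put

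$$R=4n\chi C,\qquad\Gamma=9RC,\qquad\Lambda=\sqrt n\,\Gamma^3/(\beta-\alpha).$$

The assumption $M\in GT$ enters only through the next lemma.

**LEMMA 5.1.** *Let $z$ be admissible at a level $\psi\le1/2$. For each $j$ there is a critical value $c$ such that $\varrho(z_j,c)\le\Gamma$ or $\varrho(z_{j'},c)\le\Gamma$.*

*Proof.* Suppose first that $\xi_l<z_l/2$ for some index $l$. Then $(1-\psi)z_l^*>z_l/4$ or $\psi z_l^0>z_l/4$. By (2.6), in the respective cases,

$$\varrho(z_l,z_l^*)\le3C\qquad\text{or}\qquad\varrho(z_{l'},z^0_{l'})\le3C. \tag{5.1}$$

We may assume that $z_j\ge z_{j'}$. Call $l$ *close* if $z_l\ge z_j/R$ and $z_{l'}\ge z_{j'}/R$. For such $l$, admissibility gives $\varrho(z_l,z_j)\le3R$ and $\varrho(z_{l'},z_{j'})\le3R$. If the lemma fails for $j$, then (5.1) shows that

$$\xi_l\ge z_l/2,\qquad\xi_{l'}\ge z_{l'}/2\qquad\text{for every close }l. \tag{5.2}$$

The index $j$ itself is close. So a conforming decomposition of $\xi$ has terms $g$ and $h$ with $g_j\ge z_j/(4n)$ and $h_{j'}\ge z_{j'}/(4n)$. If $g_l\ne0$, then $Cz_l\ge|g_l|\ge g_j/\chi$, and hence $z_l\ge z_j/R$. Likewise, $h_l\ne0$ implies $z_l\ge z_{j'}/R$.

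It follows that $l$ is close whenever $g_lh_{l'}\ne0$ or $g_lg_{l'}\ne0$. By (5.2) and conformity, all these products are nonnegative. Theorem 2.4(ii) now gives $p(g)=0$. Therefore

$$p(g-\lambda h)=-\lambda w+\lambda^2p(h),\qquad w\ge0,\qquad e^Tw\ge g_jh_{j'}>0.$$

For small $\lambda>0$ this contradicts (1.2). □

**LEMMA 5.2.** *Let $G_k$ be the minimum of $\varrho(\mu_k,c\tilde c)$ over all critical values $c,\tilde c$. Then every iteration satisfies*

$$\mu_{k+1}\le\Lambda\mu_k/G_k. \tag{5.3}$$

*Proof.* We omit $k$ and may assume that $G>\Lambda$. Then $\eta=2\Gamma^2/G<1/\Gamma$. Since $G\le\varrho(\mu,x_1^0s_1^0)\le2/\psi$, we also have $\psi\le2/G\le1/2$.

By Lemma 5.1 we can select from each pair of partners an index $j$ such that $z_j$ is within a factor $\Gamma$ of a critical value. Let $\mathscr B$ be the set of selected indices, and $\mathscr N$ its complement. For $l\in\mathscr N$, the number $z_l$ is within a factor $2\Gamma$ of $\mu/\tilde c$ for some critical value $\tilde c$. Hence

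$$\varrho(z_l,c)\ge\Gamma/\eta,\qquad\varrho(z_l,z_j)\ge1/\eta \tag{5.4}$$

for all $l\in\mathscr N$, $j\in\mathscr B$ and all critical values $c$.

By (2.6) we have $z_l^*\le2Cz_l$ and $z_l\le3Cz_l^0$. As $\Gamma/\eta>3C$, the first inequality in (5.4) improves these bounds, for $l\in\mathscr N$, to $z_l^*\le\eta z_l$ and $z_l\le\eta z_l^0/\Gamma$. Using (2.6) again, together with $\psi\le2/G$, we get

$$z_l^*\le\eta z_l\quad(l\in\mathscr N),\qquad\psi z_j^0\le\eta z_j,\quad\psi z_j^*\le\eta z_j\quad(j\in\mathscr B). \tag{5.5}$$

Take a conforming decomposition of $\xi$. For each term $g$, let $j(g)$ be an index in its support at which $z$ is smallest. If $l$ is in the support of $g$ and exactly one of $l,j(g)$ lies in $\mathscr B$, then (5.4) gives

$$|g_l|\le\chi Cz_{j(g)}\le\chi C\eta z_l.$$

Let $\xi'$ be the sum of the terms with $j(g)\in\mathscr B$. Then $|\xi'|\le R\eta z/2$ on $\mathscr N$, and $|\xi'-\xi|\le R\eta z/2$ on $\mathscr B$.

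The point $\tilde z=z^*+\xi'$ satisfies $\tilde s=M\tilde x+q$, and $\tilde z-z=\xi'-\xi+\psi(z^*-z^0)$. By (5.5),

$$|\tilde z_j-z_j|\le R\eta z_j\quad(j\in\mathscr B),\qquad|\tilde z_l|\le R\eta z_l\quad(l\in\mathscr N). \tag{5.6}$$

Let $\Delta=(u,v)$ be the predictor direction. Then $w=z+\Delta-\tilde z\in\mathscr L$. The first equation in (2.2) reads $\Delta_j/z_j+\Delta_{j'}/z_{j'}=-1$, so (5.6) gives $|w_j/z_j+w_{j'}/z_{j'}|\le2R\eta$. Corollary 2.2 of [12], with $b=0$, states that every $w\in\mathscr L$ satisfies

$$\sum_{j=1}^{2n}z_jz_{j'}\Big(\frac{w_j}{z_j}\Big)^2\le(1+2\kappa)\sum_{j=1}^nz_jz_{j'}\Big(\frac{w_j}{z_j}+\frac{w_{j'}}{z_{j'}}\Big)^2.$$

For $j\in\mathscr B$ we conclude that

$$|\Delta_j|/z_j\le\big(1+2\sqrt{2n(1+2\kappa)}\big)R\eta\le CR\eta\le1,\qquad|\Delta_{j'}|/z_{j'}\le2.$$

Thus $\|Uv\|\le3\sqrt n\,CR\eta\mu\le\sqrt n\,\Gamma^3\mu/G$, and (5.3) follows from (2.3). □

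Let $c_0$ be the least critical value. Once $\mu_k\le c_0^2$, inequality (5.3) becomes $\mu_{k+1}\le\Lambda\mu_k^2/c_0^2$. This is the quadratic convergence of [12, Theorem 4.6] with an explicit constant. Since (5.3) holds from the first iteration on, it also bounds the length of the whole run.

**THEOREM 5.3.** *Let $M\in GT\cap P_*(\kappa)$, $n\ge2$, $\mathscr F^*\ne\emptyset$ and $0<\varepsilon<\varepsilon_0$. Then the algorithm stops after*

$$O\Big(\frac{n^2}{\theta^*}\ln\big(n(1+\kappa)(1+\zeta)\chi^*\big)+n^2\ln\ln\frac{3\varepsilon_0}{\varepsilon}\Big)$$

*iterations, where the implied constant is absolute.*

*Proof.* Put $\lambda_k=\ln(1/\psi_k)$ and $\ell=\ln(\varepsilon_0/\varepsilon)$. Let $\mathscr T$ consist of the at most $9n^2$ numbers $\ln(\mu_0/(c\tilde c))$, where $c,\tilde c$ are critical values. It contains a point of $[-1,1]$. By Lemma 5.2,

$$\lambda_{k+1}-\lambda_k\ge\max\{\theta^*,\ \mathrm{dist}(\lambda_k,\mathscr T)-\ln\Lambda\}.$$

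Assign each $k$ with $\lambda_k<\ell$ to a nearest point $\tau\in\mathscr T$, so that $|\lambda_k-\tau|\le\ell+1$.

Fix $\tau$. At most $1+4\ln\Lambda/\theta^*$ of its indices satisfy $|\lambda_k-\tau|\le2\ln\Lambda$. The others satisfy $\lambda_{k+1}-\lambda_k\ge|\lambda_k-\tau|/2$. Among those with $\lambda_k<\tau$, the distance to $\tau$ is at least halved from one index to the next. Among those with $\lambda_k>\tau$, it grows by a factor of at least $3/2$. So there are $O(\ln(2+\ell))$ of them.

We sum over $\tau$ and use $\ln\Lambda=O(\ln(n(1+\kappa)(1+\zeta)\chi))$. This proves the bound with $\chi$ in place of $\chi^*$. The substitution $(M,q,x,s)\mapsto(DMD,Dq,D^{-1}x,Ds)$ commutes with all steps of the algorithm and changes none of $\kappa$, $\zeta$, $\psi_k$. We may therefore count the same indices after any such substitution, and replace $\chi$ by $\chi^*$. □

**COROLLARY 5.4.** *Under the assumptions of Theorem* 5.3, *the number of iterations is*

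$$O\big((1+\kappa)n^{2.5}\ln(n(1+\kappa)\chi^*)+n^2\ln\ln(3\varepsilon_0/\varepsilon)\big)$$

*if the starting point is feasible, and*

$$O\big((1+\kappa)^2n^3\ln(n(1+\kappa)\chi^*)+n^2\ln\ln(3\varepsilon_0/\varepsilon)\big)$$

*if it satisfies* (2.4).

*Proof.* In the first case $\zeta\le1+4\kappa$ by (2.5), and in the second $\zeta\le2$. It remains to insert the bounds on $1/\theta^*$ from Section 2. □

These estimates hold alongside those of [12], and improve on them when $\ln(\varepsilon_0/\varepsilon)$ is large compared with $n^2\ln(n(1+\kappa)\chi^*)$. The vector $q$, the size of the starting point and the accuracy enter only through the double logarithm. By Corollary 2.5, no estimate of this form holds for all solvable $q$ when $M\in P_*$ and $\det(I+M)\ne\det(I-M)$.
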